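# Dimension-Free Gradient Sparsification and the Communication Cost of Distributed Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsified gradients shorten the messages of distributed training, but the usual guarantees weaken with the dimension unless the gradients are nearly sparse. We remove this dependence for linear prediction with a convex Lipschitz loss and i.i.d. data. The features and the comparator lie in the Euclidean unit ball, while the output need not. Each worker sparsifies its accumulated gradient, with probabilities roughly proportional to the squared entries. If the number of iterations is at least the global batch size, then a number of coordinates per message equal to that batch size gives the optimal uncompressed rate, in every dimension and on dense data. We also determine the minimax excess risk in dimension $d$ when $M$ workers share $N$ samples equally and each sends at most $B$ bits, with arbitrary interaction and shared randomness. It has order

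$$\frac1{\sqrt N}+\min\Big\{\sqrt{\frac d{NB}},\ \frac1{(NB)^{1/4}}\Big\}+\frac{2^{-\Theta(MB/d)}}{\sqrt{MB}},$$

provided that $B$ and $d$ exceed a constant multiple of $\log\log N$.

## 1 Introduction

In data-parallel training, each of $M$ workers computes a stochastic gradient on $b$ examples, and the gradients are combined before the next iteration. When the model has many parameters, sending the gradients can cost more than computing them. It is therefore natural to ask how few coordinates a message can contain before training slows down.

Wangni, Wang, Liu and Zhang [1] approach this question through a convex program. They keep coordinate $i$ of a gradient $g$ with probability $p_i$, rescale it to avoid bias, and minimize $\sum_ip_i$ under a budget on the total variance. The solution is $p_i=\min(\lambda|g_i|,1)$. It is effective on approximately sparse gradients. On a dense gradient in $\mathbb R^d$, however, keeping $k$ coordinates can multiply the second moment by $d/k$, and the guarantee then shows no saving.

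We show that this loss is avoidable for linear models, including logistic regression and support vector machines. Two changes are needed. First, we put the budget on the largest variance in any direction. The optimal probabilities then depend on the squared entries. Second, each worker sparsifies the running sum of its gradients, and the model is an average of the resulting messages. The sampling errors are then averaged over time.

Suppose that the loss is convex and 1-Lipschitz, the data are i.i.d., and the features lie in the unit ball. After $T$ iterations, $N=MbT$ samples have been used, and each worker has sent at most $K=kT$ coordinates in expectation. We prove that the excess risk over every predictor in the unit ball is

$$O\Big(\frac1T+\frac1{\sqrt N}+\frac1{\sqrt{MK}}+\frac1{(NK)^{1/4}}\Big).$$

Neither the dimension nor a sparsity parameter appears. For $T\ge Mb$, the choice $k=Mb$ gives the centralized rate $N^{-1/2}$, with all workers running in parallel. This follows from a theorem for smooth convex objectives whose curvature is dominated by an unknown matrix of bounded trace.

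We then determine the minimax risk over all interactive protocols, as displayed in the abstract. In high dimension and for $T\ge Mb$, it equals the rate of our sparsifier with bits in place of coordinates. A second, sequential protocol attains it in all regimes under a strict bit limit for each worker, provided that $B$ and $d$ are at least of order $\log\log N$.

Throughout, we count what the workers send. The guarantees for linear prediction concern the unregularized risk, and the Euclidean norm of the output may be large.

## 2 Related works

Most analyses describe a compressor by its relative Euclidean error. This includes quantization [2], error feedback [3] and recent momentum schemes [4]. For a $k$-sparse message, the resulting bounds grow polynomially with $d/k$. Lower bounds for compressors given as black boxes [5, 6] show that dependence on the error parameter cannot be removed in that model. They do not apply to a compressor designed together with the algorithm.

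Matrix smoothness has been used to improve these bounds. Safaryan, Hanzely and Richtárik [7] build sparsifiers from known smoothness matrices. The CORE method of Yue et al. [8] sends shared Gaussian projections of exact gradients, at a cost governed by the trace of the curvature. The observation that isotropic compression noise is charged to this trace appears there. We obtain this effect with sparse messages, no shared randomness and an unknown matrix, and we find its optimal interaction with sampling noise for linear prediction.

The closest statistical result is by Acharya, De Sa, Foster and Sridharan [9]. For our class of linear models, they reach error $O(N^{-1/2})$ by projecting the data at random and passing a model of $\widetilde O(N)$ bits from one machine to the next. For $\ell_1$-bounded models they sparsify iterates by Maurey's method. Their protocols are serial. Our first algorithm is parallel, and both of our algorithms allow budgets too small for any one worker to transmit a model.

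Communication lower bounds are well developed for mean estimation [10, 11] and for quantizing one stochastic gradient at a time [12]. Zhu and Lafferty [13] found a similar three-regime rate for a Gaussian sequence model in a known basis. Our lower bound adapts the Fisher information method of [11, 14] and Shannon's rate–distortion bound. The main new work lies in attaining it for arbitrary convex Lipschitz losses and unknown feature distributions.

We also borrow several algorithmic tools. Clarkson, Hazan and Woodruff [15] sample by squared entries to estimate inner products. Algorithm 1 is built on accelerated dual averaging [16]. Algorithm 2 combines minibatch proximal steps [17], stability [18] and a localization technique from private optimization [19]. The one-bit code is a variant of the halfspace mechanism in [20].

## 3 Algorithms

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_H^2=v^\top Hv$. We consider two settings.

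In the *smooth setting*, $f:\mathbb R^d\to\mathbb R$ is differentiable, and some matrix $H\succeq0$ satisfies

$$f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac12\|w'-w\|_H^2\quad\text{for all }w,w'. \tag{1}$$

The algorithm knows positive bounds $L\ge\lambda_{\max}(H)$ and $\tau\ge\operatorname{tr}H$, but not $H$. In iteration $t$, worker $m$ obtains a minibatch gradient $g_t^m$ at a common query point. Given the past, these gradients are independent and unbiased, with mean squared error at most $\sigma^2/b$.

In *linear prediction*,

$$f(w)=\mathbb E\,\phi(\langle x,w\rangle,y),\qquad \|x\|\le1, \tag{2}$$

where $\phi$ is a known loss that is convex and 1-Lipschitz in its first argument, and $\mathbb E|\phi(0,y)|<\infty$. Each worker holds $n$ independent samples of $(x,y)$, and $N=Mn$. The *excess risk* of $w$ is $f(w)-\min_{\|u\|\le1}f(u)$.

Suppose that an update is perturbed by a centered error $e$. In (1), this error costs $\frac12\operatorname{tr}(H\operatorname{Cov}(e))$, and there are two ways to bound it:

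$$\operatorname{tr}(H\operatorname{Cov}(e))\le L\operatorname{tr}\operatorname{Cov}(e),\qquad \operatorname{tr}(H\operatorname{Cov}(e))\le\tau\,\lambda_{\max}(\operatorname{Cov}(e)).$$

The first leads to the program of [1]. We use the second, because for a linear model with a smooth loss, $\tau$ does not depend on $d$.

### 3.1 Mathematical formulation

Given $z\in\mathbb R^d$ and $\nu>0$, we seek a random vector $Q$ that solves

$$\min\ \mathbb E\|Q\|_0\quad\text{s.t.}\quad\mathbb EQ=z,\qquad\operatorname{Cov}(Q)\preceq\nu^2I. \tag{3}$$

**Proposition 1.** *Problem (3) is solved by keeping each nonzero coordinate independently with probability*

$$p_i=\frac{z_i^2}{z_i^2+\nu^2}$$

*and replacing each kept value by $z_i/p_i$.*

*Proof.* This vector is unbiased. Its covariance is diagonal, with entries $z_i^2(1/p_i-1)=\nu^2$ on the support of $z$. For any feasible $Q$, Cauchy–Schwarz gives

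$$z_i^2\le\Pr(Q_i\ne0)\,\mathbb EQ_i^2\le\Pr(Q_i\ne0)(z_i^2+\nu^2).$$

Hence $\Pr(Q_i\neq0)\ge p_i$ for every $i$. □

For $k>0$, let $Q_k(z)$ denote this solution with $\nu^2=\|z\|^2/k$, and let $Q_k(0)=0$. Since $p_i\le z_i^2/\nu^2$, it has at most $k$ nonzero entries in expectation. Moreover,

$$\mathbb EQ_k(z)=z,\qquad\operatorname{Cov}(Q_k(z))\preceq\frac{\|z\|^2}{k}I. \tag{4}$$

### 3.2 Sparsification algorithm

The total variance of $Q_k(z)$ can still be $d\|z\|^2/k$. We must therefore keep the sparsification error out of every quantity that the analysis measures in the Euclidean norm. Algorithm 1 does so by leaving the accumulated gradients on the workers, where they are never rounded.

**Algorithm 1** Sparsification of accumulated gradients

**Input** $T$, $k$ and $\mu>0$. Set $\lambda=6\tau/(Mk)$ and $\Lambda_t=\mu T^2+\lambda t$.

Initialize $w_0=q_0=0$ and $G_0^m=0$ for all $m$. For $t=1,\dots,T$:

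1. Set $\gamma_t=2/(t+1)$ and $\hat w_t=(1-\gamma_t)w_{t-1}+\gamma_tq_{t-1}$.
2. Each worker $m$ computes $g_t^m$ at $\hat w_t$ and sets $G_t^m=G_{t-1}^m+t\,g_t^m$.
3. Each worker broadcasts $Q_k(G_t^m)$, using fresh private randomness.
4. Set $q_t=-\frac1{M\Lambda_t}\sum_mQ_k(G_t^m)$ and $w_t=(1-\gamma_t)w_{t-1}+\gamma_tq_t$.

**Return** $w_T$.

The probabilities take $O(d)$ time to compute and require no sorting.

### 3.3 Coding strategy

As in [1], a transmitted coordinate consists of an index and a floating point value, which we treat as exact. High precision is not essential. Unbiased rounding to a multiple of $\nu$ adds at most $\nu^2/4$ to each variance.

With shared randomness, a constant number of bits can take the place of a coordinate.

**Lemma 2.** *Suppose that the receiver knows a positive number $s\ge\|z\|$. With shared randomness, $k$ bits suffice to form an unbiased estimate of $z$ with covariance at most $(2s^2/k)I$.*

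*Proof.* Let $\xi$ be a shared standard Gaussian vector. The sender draws a private sign $\chi$ with mean $\|z\|/s$ and transmits $\chi\operatorname{sign}\langle z,\xi\rangle$, where $\operatorname{sign}0=1$. The receiver multiplies this bit by $s\sqrt{\pi/2}\,\xi$. For $z\neq 0$ we have $\mathbb E[\xi\operatorname{sign}\langle z,\xi\rangle]=\sqrt{2/\pi}\,z/\|z\|$, so the estimate has mean $z$. The same holds for $z=0$. Its second moment matrix is $(\pi/2)s^2I$. Average $k$ independent copies. □

The analysis of Algorithm 1 uses only (4). It therefore also applies to messages made of $\lceil2k\rceil$ bits and the number $\|G_t^m\|$.

## 4 Theoretical guarantees on sparsity

In this section $n=bT$, $N=MbT$ and $K=kT$. Each worker sends at most $K$ coordinates in expectation.

**Theorem 3.** *In the smooth setting, let $f$ be convex and $\mu\ge8L/T^2$. For every $u\in\mathbb R^d$, Algorithm 1 satisfies*

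$$\mathbb Ef(w_T)-f(u)\le\Big(\mu+\frac{6\tau}{MK}\Big)\|u\|^2+\frac{\sigma^2}{\mu N}+\frac{3\tau\sigma^2}{\mu^2NK}. \tag{5}$$

*In particular, given $R>0$, take $\mu=\max\{8L/T^2,\ \sigma/(R\sqrt N),\ (\tau\sigma^2/(R^2NK))^{1/3}\}$. Then for all $\|u\|\le R$,*

$$\mathbb Ef(w_T)-f(u)\le\frac{8LR^2}{T^2}+\frac{2\sigma R}{\sqrt N}+\frac{6\tau R^2}{MK}+4\Big(\frac{\tau\sigma^2R^4}{NK}\Big)^{1/3}. \tag{6}$$

*Proof.* Let $\bar g_t$ and $\bar G_t$ be the averages over the workers, and put

$$z_t=-\bar G_t/\Lambda_t,\qquad e_t=q_t-z_t,\qquad\delta_t=z_t-z_{t-1},\qquad A_t=t(t+1)/2.$$

Thus $z_0=e_0=0$, and $e_t$ has mean zero given everything that precedes step 3 of iteration $t$.

*Progress in one iteration.* We have $w_t-\hat w_t=\gamma_t(q_t-q_{t-1})$. Apply (1) at $\hat w_t$, and use convexity to bound the tangent function at $w_{t-1}$ and at $u$. Since $A_t\gamma_t=t$ and $A_t\gamma_t^2\le2$,

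$$A_t\big(f(w_t)-f(u)\big)\le A_{t-1}\big(f(w_{t-1})-f(u)\big)+t\langle\nabla f(\hat w_t),q_t-u\rangle+\|q_t-q_{t-1}\|_H^2. \tag{7}$$

Because $e_t$ is conditionally centered,

$$\mathbb E\|q_t-q_{t-1}\|_H^2\le\mathbb E\|e_t\|_H^2+2\mathbb E\|e_{t-1}\|_H^2+2L\,\mathbb E\|\delta_t\|^2. \tag{8}$$

The noise $\xi_t=\bar g_t-\nabla f(\hat w_t)$ is centered given the past, and $\mathbb E\|\xi_t\|^2\le\sigma^2/(Mb)$. Hence

$$\begin{aligned}
t\,\mathbb E\langle\nabla f(\hat w_t),q_t-u\rangle&=t\,\mathbb E\langle\bar g_t,z_t-u\rangle-t\,\mathbb E\langle\xi_t,\delta_t\rangle\\
&\le t\,\mathbb E\langle\bar g_t,z_t-u\rangle+\frac{t^2\sigma^2}{Mb\Lambda_0}+\frac{\Lambda_0}4\mathbb E\|\delta_t\|^2.
\end{aligned} \tag{9}$$

*The exact sequence.* From $t\bar g_t=-\Lambda_{t-1}\delta_t-\lambda z_t$ we obtain the identity

$$2t\langle\bar g_t,z_t-u\rangle=\Lambda_{t-1}\|z_{t-1}-u\|^2-\Lambda_t\|z_t-u\|^2-\Lambda_{t-1}\|\delta_t\|^2+\lambda\big(\|u\|^2-\|z_t\|^2\big).$$

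Summing it gives

$$\sum_tt\langle\bar g_t,z_t-u\rangle\le\frac{\Lambda_T}2\|u\|^2-\frac{\Lambda_0}2\sum_t\|\delta_t\|^2-\frac\lambda2\sum_t\|z_t\|^2. \tag{10}$$

*The sparsification error.* The mean of a family of vectors minimizes the sum of squared distances to them. Therefore

$$\frac1M\sum_m\|G_t^m\|^2\le\|\bar G_t\|^2+\frac1M\sum_m\Big\|\sum_{j\le t}j\big(g_j^m-\nabla f(\hat w_j)\big)\Big\|^2. \tag{11}$$

Each inner sum is a martingale with second moment at most $t^3\sigma^2/b$. The workers sparsify independently, so (4) yields

$$\mathbb E\|e_t\|_H^2\le\frac{\tau}{kM^2\Lambda_t^2}\sum_m\mathbb E\|G_t^m\|^2\le\frac\tau{Mk}\Big(\mathbb E\|z_t\|^2+\frac{t^3\sigma^2}{b\Lambda_0^2}\Big). \tag{12}$$

*Conclusion.* Sum (7) and insert (8), (9), (10) and (12). The coefficient of $\mathbb E\|\delta_t\|^2$ is $2L-\Lambda_0/4\le0$. The coefficient of $\mathbb E\|z_t\|^2$ is at most $3\tau/(Mk)-\lambda/2=0$. Using $\sum_tt^2\le TA_T$ and $\sum_tt^3=A_T^2$, we are left with

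$$\mathbb Ef(w_T)-f(u)\le\frac{\Lambda_T\|u\|^2}{2A_T}+\frac{T\sigma^2}{Mb\Lambda_0}+\frac{3\tau\sigma^2A_T}{Mkb\Lambda_0^2}.$$

Now $T^2/2\le A_T\le T^2$ and $\Lambda_0=\mu T^2$ give (5). Substituting the stated $\mu$ gives (6). □

The first two terms of (6) are the rate of accelerated SGD without compression. For fixed $M$, $b$ and $k$, the other two decay as $T^{-1}$ and $T^{-2/3}$. So when $\sigma>0$, even $k=1$ gives the uncompressed rate after a number of iterations that does not depend on $d$.

For a nonsmooth loss, we run the algorithm on the Moreau envelope

$$\phi_\beta(a,y)=\min_{a'}\big\{\phi(a',y)+\tfrac\beta2(a-a')^2\big\}.$$

**Corollary 4.** *In linear prediction, put*

$$\varepsilon=\frac1T+\frac1{\sqrt N}+\frac1{\sqrt{MK}}+\frac1{(NK)^{1/4}}.$$

*Run Algorithm 1 on $\phi_\beta$, with $\beta=L=\tau=1/\varepsilon$, $\sigma=R=1$ and $\mu$ as in Theorem 3. The expected excess risk under $\phi$ is at most $9\varepsilon$. If $k=Mb$ and $T\ge Mb$, it is at most $36/\sqrt N$.*

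*Proof.* The envelope is convex, 1-Lipschitz and $\beta$-smooth, and $\phi-1/(2\beta)\le\phi_\beta\le\phi$. Its risk satisfies (1) with $H=\beta\,\mathbb E[xx^\top]$, whose trace is at most $\beta$. Sample gradients have norm at most 1. By (6), the expected excess risk is at most

$$\frac\varepsilon2+\frac8{\varepsilon T^2}+\frac2{\sqrt N}+\frac6{\varepsilon MK}+\frac4{(\varepsilon NK)^{1/3}}\le\frac\varepsilon2+\frac8T+\frac2{\sqrt N}+\frac6{\sqrt{MK}}+\frac4{(NK)^{1/4}}\le9\varepsilon.$$

If $k=Mb\le T$, then $K=N$ and $T\ge\sqrt N$, so $\varepsilon\le4/\sqrt N$. □

**Remark 1.** The probabilities of [1] cannot give this result. Fix $M,b,T,k$, and divide the coordinates other than the first into $D$ groups of size $D$. Let $x$ have first coordinate $1/\sqrt2$, entries $1/\sqrt{2D}$ on one uniformly random group, and zeros elsewhere. Use the hinge loss $(1-\langle x,w\rangle)_+$.

As $D\to\infty$, the $N$ samples fall in distinct groups with probability tending to one. A worker's gradient or accumulated gradient is a combination $\sum_jc_jx_j$ of its samples. With $c=\max_j|c_j|$, its first entry has magnitude at most $nc/\sqrt2$, and $D$ other entries have magnitude $c/\sqrt{2D}$. Probabilities proportional to magnitude, capped at one and with sum at most $k<D$, thus have $p_1\le nk/\sqrt D$.

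With probability tending to one, the first coordinate is never sent. A method started at zero then predicts zero on every unseen group, whatever its step sizes. Its risk is at least $1-N/D$, while the first basis vector has risk $1-1/\sqrt2$.

**Remark 2.** Theorem 3 extends to unequal data distributions. Suppose that $g_t^m$ is unbiased for $\nabla f_m$, where $f=\frac1M\sum_mf_m$ and $\frac1M\sum_m\|\nabla f_m-\nabla f\|^2\le\zeta^2$ everywhere. Only the last term of (11) changes, and its expectation is at most $2t^3(\sigma^2/b+T\zeta^2)$. So (5) holds with $\sigma^2$ replaced by $2(\sigma^2+n\zeta^2)$ in its last term.

The new probabilities are also useful without convexity, in the original algorithm of [1].

**Proposition 5.** *In the smooth setting, let $f$ be bounded below and possibly nonconvex. Iterate $w_{t+1}=w_t-\frac\eta M\sum_mQ_k(g_t^m)$, with gradients taken at $w_t$ and $0<\eta\le(L+\tau/(Mk))^{-1}$. Then*

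$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{2(f(w_0)-\inf f)}{\eta T}+\eta\Big(L+\frac\tau k\Big)\frac{\sigma^2}{Mb}.$$

*Proof.* By (4), the conditional mean of the squared $H$-norm of the averaged message is at most

$$\Big(L+\frac\tau{Mk}\Big)\|\nabla f(w_t)\|^2+\Big(L+\frac\tau k\Big)\frac{\sigma^2}{Mb}.$$

Insert this in (1) and sum over $t$. □

Thus $k=\tau/L$ recovers the usual uncompressed bound up to a constant factor.

## 5 Theoretical guarantees on coding length

We now ask what any method can achieve with a given number of bits.

**Definition 6.** *In a protocol, the workers share a random string $\omega$ and write bits on a public board. The board and $\omega$ determine who writes next and when to stop. Each bit may also depend on the writer's samples and private randomness. The output is a function of the final board and $\omega$. Let $\mathcal E(M,n,B,d)$ be the minimax expected excess risk in (2), for the worst admissible loss, over protocols in which each worker always writes at most $B$ bits.*

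Define $\ell=\lceil\log_2(5\log_2(2N))\rceil$ and

$$\Psi_c=\frac1{\sqrt N}+\min\Big\{\sqrt{\frac d{NB}},\ \frac1{(NB)^{1/4}}\Big\}+\frac{2^{-cMB/d}}{\sqrt{MB}}.$$

**Theorem 7.** *There are absolute constants $c_0,C_0>0$ such that the following hold for all positive integers $M,n,B,d$.*

*(a) If $B\ge128\ell$ and $d\ge\ell$, then $\mathcal E(M,n,B,d)\le C_0\Psi_{1/512}$.*

*(b) $\mathcal E(M,n,B,d)\ge c_0\Psi_1$. This holds for the absolute loss with $|y|\le1$, even if the only constraint is that the expected total length is at most $MB$ under every distribution.*

We prove the two parts in turn.

### 5.1 Upper bound

When $B$ is small, no single worker can transmit a model. We therefore let a team transmit the average of its members' proximal steps. A final sequence of steps with increasing regularization removes the coding error.

The protocol has integer parameters $r\le d$, $J$, $\kappa$, $k$ and $n'$. Let $P=I$ if $r=d$. Otherwise let $P$ be a shared $r\times d$ matrix with independent $\mathcal N(0,1/r)$ entries. Put $h(v)=f(P^\top v)$. Let $\mathbb B$ be the unit ball of $\mathbb R^r$, and let $\operatorname{proj}$ be the projection onto it. A *block* consists of $n'$ samples held by one worker, and a *team* consists of $\kappa$ blocks. All blocks are disjoint. Set

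$$J'=\min\{J,\lceil\log_2(2N)\rceil\},\qquad\rho=\frac1{n'}+\frac{2^{-J}}r,\qquad\mu=\sqrt{J\rho}.$$

**Algorithm 2** Proximal steps transmitted by teams

The routine $\operatorname{Phase}(c,\alpha)$, for $c\in\mathbb B$ and $\alpha>0$, uses a fresh team:

1. Block $i$ computes $v^i=\arg\min_{v\in\mathbb B}\{h_i(v)+\frac\alpha2\|v-c\|^2\}$, where $h_i$ is its empirical version of $h$.
2. It sends the least integer $j\ge0$ such that $s_i=2^j/(\alpha\sqrt{n'})\ge\|v^i-c\|$. It then sends $v^i-c$ with $k$ bits, by Lemma 2.
3. The routine returns $c$ plus the average of the decoded vectors.

*First stage.* Set $c_1=0$. For $j=1,\dots,J$, set $\tilde v_j=\operatorname{Phase}(c_j,\mu)$ and $c_{j+1}=\operatorname{proj}(\tilde v_j)$.

*Second stage.* Set $\tilde a_0=\frac1J\sum_j\tilde v_j$. For $l=1,\dots,J'$, set $\mu_l=2^{l-1}\mu$ and $\tilde a_l=\operatorname{Phase}(\operatorname{proj}(\tilde a_{l-1}),\mu_l)$.

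**Return** $P^\top\tilde a_{J'}$.

**Lemma 8.** *Suppose that $2J$ teams are available and $\kappa k\ge16r$. Then each block writes at most $k+\ell$ bits, and the expected excess risk of Algorithm 2 is at most*

$$\frac{3\cdot\mathbf 1\{r<d\}}{\sqrt r}+\frac{10}{\sqrt{Jn'}}+\frac{10\cdot2^{-J/2}}{\sqrt{Jr}}. \tag{13}$$

*Proof.* We have $Jn'\le N$, $\rho\le2$ and $\alpha\le2N\mu$ in every phase. Since $\|v^i-c\|\le2$, it follows that $\alpha\sqrt{n'}\|v^i-c\|\le4N\sqrt{2N}$. The exponent in step 2 therefore takes at most $5\log_2(2N)$ values and fits in $\ell$ bits.

All expectations below include $P$. Note that $\mathbb E\|Px\|^2\le1$.

*One phase.* Let $\bar v$ be the average of the $v^i$, let $\tilde v$ be the returned vector, and put

$$U=\frac1\kappa\sum_i\|v^i-c\|^2+\frac1{\alpha^2n'}.$$

The average of the $s_i^2$ is at most $4U$. Condition on $P$, the past and the team's data. By Lemma 2 and $\kappa k\ge16r$, the vector $\tilde v$ has mean $\bar v$ and

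$$\operatorname{Cov}(\tilde v)\preceq\frac U{2r}I,\qquad\text{so that}\qquad\mathbb E\|\tilde v-\bar v\|^2\le\tfrac12\mathbb EU. \tag{14}$$

Replace one sample of block $i$, with feature vector $x$, by an independent copy with feature vector $x'$. By strong convexity, $v^i$ moves by at most $(\|Px\|+\|Px'\|)/(\alpha n')$. Exchanging the two samples gives

$$\mathbb E[h(v^i)-h_i(v^i)]\le\frac{\mathbb E\big[\|Px\|(\|Px\|+\|Px'\|)\big]}{\alpha n'}\le\frac2{\alpha n'}.$$

For $u\in\mathbb B$, the optimality of $v^i$ gives

$$h_i(v^i)-h_i(u)\le\frac\alpha2\big(\|c-u\|^2-\|v^i-u\|^2-\|v^i-c\|^2\big).$$

Average over the team and use convexity. For every $u\in\mathbb B$ determined before the phase, we obtain

$$\mathbb E[h(\bar v)-h(u)]\le\frac\alpha2\,\mathbb E\big[\|c-u\|^2-\|\bar v-u\|^2-U\big]+\frac3{\alpha n'}. \tag{15}$$

*First stage.* Let $v^*$ minimize $h$ on $\mathbb B$. Write $\bar v_j$ and $U_j$ for the quantities of phase $j$, and let $a_0=\frac1J\sum_j\bar v_j$. By (14),

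$$\mathbb E\|c_{j+1}-v^*\|^2\le\mathbb E\|\bar v_j-v^*\|^2+\tfrac12\mathbb EU_j,\qquad\mathbb E\|\tilde a_0-a_0\|^2\le\frac1{2J}\sum_j\mathbb EU_j.$$

Averaging (15) over $j$, with $u=v^*$, therefore gives

$$\mathbb E[h(a_0)-h(v^*)]\le\frac\mu{2J}+\frac3{\mu n'}-\frac\mu2\mathbb E\|\tilde a_0-a_0\|^2. \tag{16}$$

*Second stage.* Write $a_l$ and $U_l'$ for the values of $\bar v$ and $U$ in phase $l$. Apply (15) with $u=a_{l-1}\in\mathbb B$:

$$\mathbb E[h(a_l)-h(a_{l-1})]\le\frac{\mu_l}2\mathbb E\|\tilde a_{l-1}-a_{l-1}\|^2-\frac{\mu_l}2\mathbb EU_l'+\frac3{\mu_ln'}. \tag{17}$$

For $l=1$, the first term on the right cancels the last term of (16). For $l\ge2$, it is at most $\frac12\mu_{l-1}\mathbb EU'_{l-1}$ by (14), and it cancels against the preceding phase. Only $-\frac12\mu_{J'}\mathbb EU'_{J'}$ remains. This pays for the final coding error, since for a fresh $x$ the covariance bound in (14) gives

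$$\mathbb E[h(\tilde a_{J'})-h(a_{J'})]\le\mathbb E|\langle Px,\tilde a_{J'}-a_{J'}\rangle|\le\sqrt{\frac{\mathbb EU'_{J'}}{2r}}\le\frac{\mu_{J'}}2\mathbb EU'_{J'}+\frac1{4r\mu_{J'}}.$$

Add these inequalities and use $2^{-J'}\le2^{-J}+1/n'$:

$$\mathbb E[h(\tilde a_{J'})-h(v^*)]\le\frac\mu{2J}+\frac9{\mu n'}+\frac{2^{-J'}}{2r\mu}\le10\sqrt{\rho/J}.$$

*Projection error.* Suppose that $r<d$, and fix $u\in\mathbb R^d$ with $\|u\|\le1$. The vector $u'=Pu/\max(1,\|Pu\|)$ lies in $\mathbb B$, and

$$|\langle Px,u'\rangle-\langle x,u\rangle|\le|\langle Px,Pu\rangle-\langle x,u\rangle|+\big|\|Pu\|^2-\|u\|^2\big|.$$

Each term on the right has second moment at most $2/r$. Hence $\mathbb Eh(v^*)\le f(u)+3/\sqrt r$, which proves (13). □

*Proof of Theorem 7(a).* If $N=1$, output zero. Otherwise take

$$r=\min\{d,\ \lceil\sqrt{NB}\rceil,\ \lfloor MB/128\rfloor\}.$$

The assumptions imply $r\ge\ell$. We choose the other parameters as follows.

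- If $B\le32r$, each worker is one block. Take $k=\lceil B/2\rceil$, $\kappa=\lceil32r/B\rceil$ and $J=\lfloor M/(2\kappa)\rfloor$.
- If $B>32r$, each worker forms $p=\min\{n,\lfloor B/(32r)\rfloor\}$ blocks of size $n'=\lfloor n/p\rfloor$. Take $k=16r$, $\kappa=1$ and $J=\lfloor Mp/2\rfloor$.

In both cases $J\ge1$, Lemma 8 applies, no worker exceeds $B$ bits, and

$$Jn'\ge\min\Big\{\frac N8,\frac{NB}{256r}\Big\},\qquad J\ge\min\Big\{\frac N4,\frac{MB}{256r}\Big\}.$$

The middle term of (13) is thus $O(N^{-1/2}+\sqrt{r/(NB)})$, which is $O(\Psi_{1/512})$.

If $r=d$, the first term of (13) vanishes, and the last is $O(N^{-1/2}+2^{-MB/(512d)}/\sqrt{MB})$.

If $r<d$, both of these terms are $O(r^{-1/2})$. When $r=\lceil\sqrt{NB}\rceil$, we have $d>\sqrt{NB}$, so $r^{-1/2}$ is at most the second term of $\Psi_{1/512}$. When $r=\lfloor MB/128\rfloor$, we have $MB<128d$, so $r^{-1/2}$ is at most a constant times the third term. □

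### 5.2 Lower bound

*Proof of Theorem 7(b).* Use the loss $|\langle x,w\rangle-y|$ and only the first $r\le d$ coordinates. Let $\Pi$ be the final board and $\hat w$ the output. Given $\omega$, the possible boards form a prefix-free set. The conditional entropy of $\Pi$ is therefore at most $MB$ bits.

*The third term.* Draw $\theta$ uniformly from $[-r^{-1/2},r^{-1/2}]^r$. A sample consists of the $i$-th basis vector, for a uniform $i\le r$, and the label $\theta_i$. The excess risk is $\|\hat w-\theta\|_1/r$. Call its mean $\Delta$. The Laplace law maximizes differential entropy for a given first absolute moment, so

$$r\log_2(2/\sqrt r)-r\log_2(2e\Delta)\le I(\theta;\Pi\mid\omega)\le MB.$$

Hence $\Delta\ge2^{-MB/r}/(e\sqrt r)$. Take $r=\min\{d,MB\}$.

*The first two terms.* Let $\theta\in[-\delta,\delta]^r$, where $\delta\le1/(2\sqrt r)$. A sample is of one of two equally likely types.

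- In the first, $y=1$ and $x=\chi/\sqrt r$, where the $\chi_i$ are independent signs with means $\theta_i$.
- In the second, $x$ is a uniformly random basis vector and $y=\pm r^{-1/2}$, with a fair sign.

Then

$$f(w)\ge\frac12+\frac1{2r}\sum_i\Big[\max\{|w_i|,r^{-1/2}\}-\sqrt r\,\theta_iw_i\Big],$$

with equality on the unit ball. Each bracket is at least $r^{-1/2}-|\theta_i|$, and this value is attained at $w_i=\operatorname{sign}(\theta_i)/\sqrt r$. If $\theta_iw_i\le0$, the bracket is at least $r^{-1/2}$. With $\hat s_i=\operatorname{sign}(\hat w_i)$, the excess risk is thus at least

$$\frac1{4r}\sum_i\big(|\theta_i|-\theta_i\hat s_i\big). \tag{18}$$

Fix $\theta$. Let $X^m$ be the data of worker $m$, let $S^m$ be its score with respect to $\theta$, and put $S=\sum_mS^m$. The entry $S_i^m$ is the sum of $(\chi_i-\theta_i)/(1-\theta_i^2)$ over the worker's samples of the first type. Hoeffding's lemma, applied given the types, yields $\mathbb E\exp\langle v,S^m\rangle\le\exp(n\|v\|^2)$ for all $v$. The variational formula for relative entropy, measured in nats, then gives

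$$\langle v,\mathbb E[S^m\mid\Pi,\omega]\rangle\le\operatorname{KL}\big(\operatorname{Law}(X^m\mid\Pi,\omega)\,\big\|\,\operatorname{Law}(X^m)\big)+n\|v\|^2.$$

Optimizing over $v$ and taking expectations, we get

$$\mathbb E\|\mathbb E[S^m\mid\Pi,\omega]\|^2\le4n\,I(X^m;\Pi\mid\omega).$$

Given the data and $\omega$, the probability of a board is a product with one factor for each worker. So the $X^m$ remain independent given $(\Pi,\omega)$. For $m\ne m'$ it follows that

$$\mathbb E\big\langle\mathbb E[S^m\mid\Pi,\omega],\mathbb E[S^{m'}\mid\Pi,\omega]\big\rangle=\mathbb E\langle S^m,S^{m'}\rangle=0.$$

Independence of the $X^m$ also gives $\sum_mI(X^m;\Pi\mid\omega)\le MB\ln2$. Together with $\mathbb E\|S\|^2\le Nr$, this proves

$$\mathbb E\|\mathbb E[S\mid\Pi,\omega]\|^2\le F:=3N\min\{B,r\}.$$

The function $\psi_i(\theta)=\mathbb E_\theta\hat s_i$ is a polynomial, and $\partial_i\psi_i=\mathbb E_\theta[\hat s_iS_i]$. Since $\hat s_i$ is determined by $(\Pi,\omega)$, Cauchy–Schwarz gives $\sum_i|\partial_i\psi_i|\le\sqrt{rF}$.

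Now draw $\theta$ uniformly from $[-\delta,\delta]^r$. Integration by parts yields

$$\sum_i\mathbb E[\theta_i\hat s_i]=\sum_i\mathbb E\Big[\frac{\delta^2-\theta_i^2}2\,\partial_i\psi_i(\theta)\Big]\le\frac{\delta^2}2\sqrt{rF}.$$

The mean of (18) is therefore at least $\frac\delta8(1-\delta\sqrt{F/r})$. With $\delta=\frac12\min\{r^{-1/2},\sqrt{r/F}\}$, it is at least

$$\frac1{32}\min\big\{r^{-1/2},\sqrt{r/F}\big\}.$$

The choice $r=1$ gives the first term of $\Psi_1$, and $r=\min\{d,\lfloor\sqrt{NB}\rfloor\}$ gives the second, each up to an absolute constant. The largest of the three terms is at least $\Psi_1/3$. □

**Remark 3.** For $d\ge\max\{MB,\sqrt{NB}\}$, the lower bound has order $N^{-1/2}+(NB)^{-1/4}+(MB)^{-1/2}$. For $T\ge Mb$, this is the rate of Corollary 4 with $B$ in place of $K$. Moreover, when $d\ge N$, error $O(N^{-1/2})$ requires $B=\Omega(N)$, that is, $\Omega(Mb)$ bits per message on average. The choice $k=Mb$ is thus optimal up to the number of bits spent on one coordinate.

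**Remark 4.** Memory on the workers is necessary. Suppose that, as in [1], each message depends only on the current minibatch and the public history. The run is then a protocol with $MT$ workers holding $b$ samples each. For $d\ge N$, Theorem 7(b) shows that error $O(N^{-1/2})$ requires $\Omega(N)$ bits per message on average. This exceeds $Mb$ by a factor of $T$.

## 6 Conclusions

For convex Lipschitz linear prediction on i.i.d. data with bounded Euclidean norms, sparse messages do not require sparse gradients. Sampling the accumulated gradient by its squared entries retains the centralized rate with a message size equal to the global batch size, as long as there are at least that many iterations. Theorem 7 gives the optimal error for every bit budget and dimension above order $\log\log N$, up to absolute constants in front and in one exponent.

Two questions remain. Algorithm 2 is sequential, and we do not know whether its low-dimensional rate can be attained with full parallel speedup. We also do not know whether the nonconvex guarantee of Proposition 5 is optimal.
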